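# Multiple Testing With an Empirical Null and an Empirical Alternative in Continuously Randomized Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Many linear hypotheses are tested on the same samples, with the sample size fixed and no model for the errors. Suppose that the design matrix has more rows than columns and is drawn from a continuous distribution, and that the effects are drawn independently from a prior, independently of the errors. We construct a procedure that controls the false discovery proportion in finite samples for every error matrix. As the number of hypotheses grows, it matches the oracle that knows both the prior and the distribution of the errors. This requires the errors to have a limiting empirical distribution with a finite $\exp(\|e\|^{1+\epsilon})$ moment, and zero to be the only atom of the prior or to be known to carry more than half its mass. Given a positive lower bound on the null proportion, the procedure also yields an honest, shrinking confidence set for both distributions. Two samples suffice for one treatment variable. With one treatment variable and finitely many possible designs, no valid procedure can match the oracle for all bounded errors. With only an $\exp(\|e\|^{1-\epsilon})$ moment, no design identifies the prior. We give no efficient algorithm and no rate of convergence.

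**Keywords:** Empirical Bayes; False discovery proportion; Randomization; Blind deconvolution.

## 1. INTRODUCTION

An experiment that measures thousands of genes on a few arrays contains information about how to test each gene. Signorovitch (2006) showed how to use it under the Gaussian linear model. The null distribution of an invariant statistic is then known, so any excess in its observed distribution estimates the alternative, and hence the optimal test. Real errors are not Gaussian, differ between arrays, and are correlated across genes through unrecorded factors. The null must then be learned along with the alternative, from observations that mix the two. Signorovitch set this problem aside, and asked for experimental designs that would make the null distribution estimable. This paper gives such designs.

Existing methods restrict the errors or give up power. Efron *et al.* (2001) estimate the null from replicate contrasts. Efron (2004) fits a Gaussian null to the center of the data, and Roquain and Verzelen (2022) show that this can match the oracle only when false nulls are sparse. Procedures that learn a test statistic while controlling the false discovery rate of Benjamini and Hochberg (1995) need a known null (Li *et al.* 2021), an exchangeable sample of nulls (Marandon *et al.* 2024), or independent genes with invariant nulls (Ignatiadis and Roquain 2026). The oracle results of Wang *et al.* (2017) for hidden factors assume Gaussian noise, a growing number of arrays, and control genes or sparsity. Benjamini and Yekutieli (2001), Meinshausen (2006) and Hemerik *et al.* (2019) allow arbitrary dependence, but do not attain the Bayes oracle of Sun and Cai (2007).

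Consider $m$ response vectors in $\mathbb R^n$,
$$y_i=X\beta_i+e_i,\qquad i=1,\dots,m,$$
and the hypotheses $H_i:\beta_i=0$. The design $X$ is $n\times d$, of rank $d<n$, and is shared by all genes. Nuisance covariates are treated in Remark A. In matrix form, $Y=XB+E$. We assume that

i. the experimenter draws $X$ from a known distribution $\lambda$, independently of $(B,E)$, and

ii. given $E$, the effects $\beta_1,\dots,\beta_m$ are exchangeable.

Requirement (ii) holds in the usual two-groups model, where the effects are independent draws from a prior $G$, independent of the errors. The matrix $E$ is unrestricted and may be regarded as fixed. We call the design *continuous* if $\lambda$ has a density, or if $d=1$ and no line through the origin has positive probability.

The false discovery proportion $\mathrm{FDP}(S)$ of a rejection set $S$ is its fraction of true nulls, taken to be zero if $S$ is empty. Given $q,\delta\in(0,1)$, a procedure is *valid* if $Pr(\mathrm{FDP}>q)\le\delta$. Its false discovery rate is then at most $q+\delta$.

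To measure power, let $\nu$ be a distribution for the errors, let $p_0=G(\{0\})$, and let $\mu$ be the law of $X\beta+e$ under $G\otimes\nu$, for given $X$. An oracle that knows $G$ and $\nu$ can reject the fraction
$$R^*(X)=\sup\{\mu(A):\ p_0\,\nu(A)<q\,\mu(A)\}\tag{1}$$
of the hypotheses. The supremum is over Borel regions $A$, and is zero if there are none.

Section 3 shows that a continuous design identifies $G$ and $\nu$, under conditions on the tails of $\nu$ and the atoms of $G$. Section 4 contains the main result: one procedure is valid for every $E$ and, under the same conditions, attains $R^*(X)$ as $m\to\infty$ with $n$ fixed. Section 5 shows that finite randomization is not enough, and that the exponent in the tail condition is sharp. Proofs are in the Appendix. We begin with two examples.

## 2. EXAMPLES

### 2.1 Two-sample problem

Let $X=x_0$ indicate the treated arrays. Suppose that no gene responds, but that a batch effect follows the treatment, so that $e_i=x_0\xi_i+\varepsilon_i$ with $\xi_i\sim G$. The data are distributed exactly as if the $\xi_i$ were real effects, and an empirical alternative would adapt to them.

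Randomizing the labels makes this one coincidence unlikely. But there are only finitely many assignments, and the errors may contain such a term for each of them.

### 2.2 Two arrays and one random dose

Let $X=(1,U)^\top$, with $U$ continuously distributed. Let each effect be zero with probability $p_0>1/2$ and $b\ne0$ otherwise. Let $\nu$ be any law with bounded support. The characteristic function of $\mu$ extends to $t\in\mathbb C^2$ as
$$\hat\mu(t)=\{p_0+(1-p_0)e^{ibX^\top t}\}\,\hat\nu(t).$$
The first factor vanishes on the parallel complex lines $X^\top t=\zeta_j$, where
$$\zeta_j=b^{-1}\Big\{(2j+1)\pi-i\log\frac{p_0}{1-p_0}\Big\},\qquad j\in\mathbb Z.$$
The second factor can vanish on only countably many lines, and these were fixed before $U$ was drawn. Almost surely none is parallel to the first family. The $\zeta_j$ can therefore be read from $\mu$. They determine $b$ and $p_0$, and division then gives $\hat\nu$. The design has no replicates, and no gene is known to be null.

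## 3. IDENTIFYING THE NULL AND THE ALTERNATIVE

Call $\nu$ *light-tailed* if $\int\exp(\|e\|^{1+\epsilon})\,d\nu<\infty$ for some $\epsilon>0$. Its characteristic function $\hat\nu$ is then entire on $\mathbb C^n$ and of finite order.

For $u\in\mathbb Z^d\setminus\{0\}$ and $\zeta\in\mathbb C$, say that $\nu$ has a *flat zero* at $(u,\zeta)$ for the design $X$ if
$$\hat\nu(t)=0\quad\text{for all }t\in\mathbb C^n\text{ with }X^\top t=\zeta u.$$
A light-tailed law with no flat zero is *primitive* for $X$.

**Lemma 1** *Under a continuous design, every light-tailed law is primitive for $\lambda$-almost every $X$.*

**Theorem 1** *Let $\nu$ and $\nu'$ be light-tailed and primitive for $X$. Let $G$ and $G'$ be probability distributions on $\mathbb R^d$, each having an atom. If $X\beta+e$ has the same law under $G\otimes\nu$ and $G'\otimes\nu'$, then for some $b\in\mathbb R^d$, $G'$ is $G$ translated by $-b$ and $\nu'$ is $\nu$ translated by $Xb$.*

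The priors need no moments. The true nulls supply the atom, and they fix the translation whenever zero is the only atom or the largest one.

The argument for Theorem 1 has close precedents. Zero sets are used for blind deconvolution by Lane and Bates (1987), and the cross-relation in our proof is that of Xu *et al.* (1995). The closest result is due to Gassiat *et al.* (2022). They identify a signal observed in unknown noise having two independent blocks. They assume that the signal has no flat zeros and has a transform of order less than two. Our errors play the role of their signal, and the atom lets us allow any finite order, including Gaussian errors. The main new point is that randomization supplies the condition on zeros for every light-tailed error law. It also makes that condition testable, as we now show.

## 4. ESTIMATING THE OPTIMAL TEST

Any candidate $B'=(\beta_1',\dots,\beta_m')$ for the effects determines candidate errors $e_i'=y_i-X\beta_i'$. Let $Q_m(B')$ be the empirical distribution of the pairs $(\beta_i',e_i')$, with marginals $G_m'$ and $\nu_m'$. Let $\nu_m$ be the empirical distribution of the true errors. We discard a candidate if its effects depend on its errors, or if its errors are suspiciously well aligned with the design that was drawn.

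For the first check, put
$$\Delta(B')=\sup_{b,\,x}\big|Q_m(B')(\beta\le b,\ e\le x)-G_m'(\beta\le b)\,\nu_m'(e\le x)\big|,$$
with inequalities read coordinatewise, and put
$$c_m^2=\frac{(n+d)\log(m+1)+\log(4/\delta)}{2m}.$$

For the second check, define for $a=1,2,\dots$
$$\mathcal K_a=\Big\{\rho:\int\exp\big(\|e/a\|^{1+1/a}\big)\,d\rho\le2\Big\}.$$
These sets are weakly compact. A law is light-tailed exactly when it belongs to some $\mathcal K_a$, and by dominated convergence it then belongs to $\mathcal K_a$ for all large $a$.

Let $\mathcal Z_{a,u}(X)$ consist of the members of $\mathcal K_a$ that have a flat zero at $(u,\zeta)$ for some $|\zeta|\le a$. This set is also compact, because weak convergence within $\mathcal K_a$ implies locally uniform convergence of characteristic functions on $\mathbb C^n$. Let $P_X\rho$ be the image of $\rho$ under projection onto the orthogonal complement of the columns of $X$. Write dist for the Prokhorov distance, with distance one to the empty set. Enumerate the statistics
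$$\operatorname{dist}(P_X\rho,\mathcal K_a)\qquad\text{and}\qquad\operatorname{dist}\{\rho,\mathcal Z_{a,u}(X)\},\tag{2}$$
over all $a$ and $u$, as $D_j(X,\rho)$, $j=1,2,\dots$. Each gives a randomization p-value
$$p_j(B')=\lambda\{X':D_j(X',\nu_m')\le D_j(X,\nu_m')\}.$$

Let $\kappa\in[0,1)$ be a lower bound on the proportion of true nulls. The choice $\kappa=0$ is always available. Define
$$\mathcal C=\big\{B':\ \Delta(B')\le c_m,\ \ p_j(B')>2^{-j-1}\delta\text{ for all }j,\ \ B'\text{ has at least }\kappa m\text{ zero columns}\big\}.$$
Following Genovese and Wasserman (2006) and Goeman and Solari (2011), we bound the number of true nulls in a set $S$ by
$$\bar V(S)=\max_{B'\in\mathcal C}\#\{i\in S:\beta_i'=0\}.$$
The procedure rejects a largest set $\widehat S$ with $\bar V(\widehat S)\le q|\widehat S|$. It rejects nothing if $\mathcal C$ is empty.

**Theorem 2** *Assume (i) and (ii). For every $m$ and every $E$, the probability that $B$ has at least $\kappa m$ zero columns but lies outside $\mathcal C$ is at most $\delta$. When $B\in\mathcal C$, every set $S$ contains at most $\bar V(S)$ true nulls, and $\mathrm{FDP}(\widehat S)\le q$. In particular, with $\kappa=0$ the procedure is valid without further assumptions.*

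Maximizing over $md$ unknown effects might be expected to make $\bar V$ very conservative. Asymptotically it costs nothing.

**Theorem 3** *Let the design be continuous. Let the effects be independent draws from a prior $G$ with $G(\{0\})>\kappa$, all of whose other atoms have mass less than $\kappa$. Let $E=E_m$ be any matrices for which $\nu_m$ converges weakly to a light-tailed law $\nu$.*

*(a) For every $\epsilon>0$,*
$$\liminf_{m\to\infty}Pr\big\{\mathrm{FDP}(\widehat S)\le q\ \text{ and }\ |\widehat S|\ge(R^*(X)-\epsilon)m\big\}\ge1-\delta.$$

*(b) If $\kappa>0$, then almost surely*
$$\sup_{B'\in\mathcal C}\operatorname{dist}\{Q_m(B'),\,G\otimes\nu_m\}\to0,$$
*where an empty supremum is zero. For each $a$, the same convergence holds in probability uniformly over all matrices $E$ with $\nu_m\in\mathcal K_a$, whether or not $\nu_m$ converges.*

With $\kappa=0$, the theorem covers every prior whose only atom is at zero. With $\kappa=1/2$, it covers every prior with $p_0>1/2$. Part (b) and Theorem 2 together give an honest confidence set for the empirical distributions of the effects and the errors, and this set shrinks to a point.

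The errors may be skewed, may have a different law on each array, and may contain any number of hidden factors. No mixing condition across genes is imposed (Remark B).

The benchmark in part (a) cannot be improved, even by a procedure that knows $G$ and $\nu$. This is the oracle bound of Sun and Cai (2007), stated for the FDP. Let $\ell=p_0\,d\nu/d\mu$ be the local false discovery rate.

**Proposition 1** *Fix $X$, and let the pairs $(\beta_i,e_i)$ be independent draws from $G\otimes\nu$. Suppose that $p_0>0$, that $\nu$ has no atoms, and that $\mu\{\ell=q\}=0$. Then every procedure $S$ satisfies, for each $\epsilon>0$,*
$$Pr\{\mathrm{FDP}(S)\le q\ \text{ and }\ |S|\ge(R^*(X)+\epsilon)m\}\to0.$$

## 5. FINITE DESIGNS AND HEAVY TAILS

Complete randomization of arrays to two groups has finitely many outcomes. For any such design, the conclusion of Theorem 3(a) can fail entirely.

**Theorem 4** *Let $d=1$, and let $X$ take finitely many values. For each $\epsilon>0$ there is a finite list of pairs $(G,\nu)$ with bounded supports, where $G(\{0\})=3/4$ and $G$ has no other atom, with the following properties when genes are drawn independently from $G\otimes\nu$.*

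*(a) For every pair and every design value, the oracle can identify all false nulls without error.*

*(b) For every $m$ and every procedure that is valid for all error matrices, there is a pair in the list under which the procedure rejects nothing with probability at least $1-\delta-\epsilon$.*

The tail exponent in Theorem 3(b) cannot be lowered below one, whatever the design.

**Theorem 5** *Fix any design distribution, any prior $G$ with bounded support, $0<\gamma<1$ and $\epsilon>0$. There are a constant $C$ and a distribution $\Pi$ on error laws satisfying $\int\exp(\|e\|^\gamma)\,d\nu\le C$ with the following property. Draw $\nu$ from $\Pi$, and then draw the errors independently from $\nu$. For every $m$, the law of $(X,Y)$ with effects drawn from $G$ is within total variation distance $\epsilon$ of its law with all effects zero.*

Under this mixture, any confidence set for the prior with coverage $1-\delta$ contains both $G$ and the point mass at zero with probability at least $1-2\delta-\epsilon$, for every $m$.

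## 6. DISCUSSION

Randomization is usually valued because it calibrates a test whatever the errors are. With many hypotheses, continuous randomization can do more. A real effect leaves zeros in the characteristic function that are exactly aligned with the design, and errors fixed in advance have probability zero of doing the same. This separates the empirical alternative from the empirical null.

The results have clear limits. The response must be linear in the randomized doses. Requirement (ii) excludes effects that depend on unobserved features of a gene's errors, such as its variance, whereas Signorovitch (2006) allows this dependence. The set $\mathcal C$ is defined explicitly, but we have no efficient way to maximize over it. The proof of Theorem 3 uses compactness and gives no rate, and the required $m$ may be very large, especially for a design that is close to a finite one. Exactly exponential tails, and proportions of false nulls tending to zero, remain open.

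**Remark A: Nuisance Covariates**

Baseline expression and the effects of fixed covariates can be included in $e_i$. Alternatively, one can project them out of both $Y$ and $X$, provided that more than $d$ dimensions remain. A design with a density still has one after projection. Requirement (ii) and the tail condition then concern only the projected errors.

**Remark B: Random Errors**

For random errors, the theorems apply conditionally on $E$. Suppose that the expectation of $\exp(\|e_i\|^{1+\epsilon})$ is bounded uniformly in $i$ and $m$. Markov's inequality gives $\sup_mPr(\nu_m\notin\mathcal K_a)\to0$ as $a\to\infty$. The convergence in Theorem 3(b) therefore holds in probability under any dependence among the errors. This includes all Gaussian error matrices with bounded means and variances.

**Remark C: Measurability**

The statistics (2) are continuous in $\rho$ and lower semicontinuous in $X$, so the conditions defining $\mathcal C$ are Borel. Maxima over $\mathcal C$ are then universally measurable. Ties in the choice of $\widehat S$ are broken in a fixed order.

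## APPENDIX: PROOFS

**Proof of Lemma 1.** An entire function $f$ with $f(0)=1$ vanishes on only countably many affine hyperplanes. Indeed, such a hyperplane has the form $\{t:c^\top t=1\}$. If $c_j\ne0$, then $1/c_j$ is a zero of the restriction of $f$ to the $j$th axis. Each restriction has countably many zeros, so there are countably many possible $c$.

Fix $u$. Choose a basis $v_1,\dots,v_d$ of $\mathbb R^d$ with $v_1^\top u=1$ and $v_j^\top u=0$ for $j\ge2$. Then $X^\top t=\zeta u$ exactly when $(Xv_1)^\top t=\zeta$ and $(Xv_j)^\top t=0$ for $j\ge2$. Condition on $Xv_2,\dots,Xv_d$, and let $W$ be their orthogonal complement. Its dimension is $n-d+1\ge2$.

A flat zero is a hyperplane in the complexification of $W$ on which $\hat\nu$ vanishes. Its normal is the projection of $Xv_1$ onto $W$. That projection must therefore lie on one of countably many lines determined by $\nu$ and $W$. Under a continuous design this has probability zero. A union over the countably many $u$ completes the proof. ∎

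**Proof of Theorem 1.** Fix $u\in\mathbb Z^d\setminus\{0\}$ and put $t_u=X(X^\top X)^{-1}u$. For complex $\zeta$ and complex $w$ with $X^\top w=0$, let
$$f_1(\zeta,w)=\hat\nu(\zeta t_u+w),\qquad f_2(\zeta,w)=\hat\nu'(\zeta t_u+w).$$
For real $\zeta$, let $g_1(\zeta)=\hat G(\zeta u)$ and $g_2(\zeta)=\hat G'(\zeta u)$. These are characteristic functions of laws on $\mathbb R$ that have atoms.

The hypothesis gives $g_1f_1=g_2f_2$ for real arguments. Both $g_1$ and $g_2$ are nonzero near the origin, so for real arguments near the origin
$$f_2(\zeta,w)f_1(\zeta,0)=f_1(\zeta,w)f_2(\zeta,0).$$
Both sides are entire, so this identity holds everywhere. Hence
$$f_2(\zeta,w)=h(\zeta)f_1(\zeta,w),\qquad h(\zeta)=f_2(\zeta,0)/f_1(\zeta,0),\tag{3}$$
with $h$ meromorphic.

A zero of $h$ would give a flat zero of $\nu'$, and a pole would give a flat zero of $\nu$. Thus $f_1(\cdot,0)$ and $f_2(\cdot,0)$ have the same zeros, with multiplicities. Both have finite order, so Hadamard's factorization theorem gives $h=e^P$ for a polynomial $P$ with $P(0)=0$. The zeros of $f_1(\cdot,0)$ are isolated, so by continuity
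$$g_1(\zeta)=e^{P(\zeta)}g_2(\zeta),\qquad\zeta\in\mathbb R.\tag{4}$$

Write $P=P_1+iP_2$ on the real line. Recall that a law with characteristic function $g$ has mass
$$\lim_{T\to\infty}\frac1{2T}\int_{-T}^Te^{-i\zeta x}g(\zeta)\,d\zeta\tag{5}$$
at the point $x$. If $P_1$ were not constant, (4) would force $g_1$ or $g_2$ to tend to zero as $\zeta\to+\infty$, and by conjugation as $\zeta\to-\infty$. By (5), the corresponding law would have no atom. Hence $P_1=0$.

Suppose that $P_2$ has degree at least two. By van der Corput's lemma, for all real $v$ and $x$,
$$\frac1{2T}\int_{-T}^Te^{i\{P_2(\zeta)+\zeta(v-x)\}}\,d\zeta\to0.$$
Integrate over $v$ with respect to the law of $u^\top\beta$ under $G'$. By (4) and dominated convergence, (5) is zero for $g_1$ at every $x$. This again contradicts the existence of an atom.

Therefore $h(\zeta)=e^{i\zeta c}$ for a real $c$. Let $\bar e$ and $\bar e'$ be the means of $\nu$ and $\nu'$. Differentiating $h$ at zero gives $c=u^\top b$, where
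$$b=(X^\top X)^{-1}X^\top(\bar e'-\bar e)$$
does not depend on $u$. By (3) and (4),
$$\hat\nu'(t)=e^{it^\top Xb}\,\hat\nu(t),\qquad\hat G(s)=e^{is^\top b}\,\hat G'(s)$$
whenever $X^\top t$ and $s$ are real multiples of integer vectors. Such real $t$ and $s$ are dense, so both identities hold everywhere. ∎

**Proof of Theorem 2.** Condition on $E$ and on the unordered collection of effects. By (ii), for fixed $b$ and $x$ the count $\#\{i:\beta_i\le b,\ e_i\le x\}$ is hypergeometric. By the inequality of Hoeffding (1963) for sampling without replacement, it differs from its mean by more than $mc_m$ with probability at most $2\exp(-2mc_m^2)$. There are at most $(m+1)^{n+d}$ distinct counts. Hence $Pr\{\Delta(B)>c_m\}\le\delta/2$.

At $B'=B$ we have $\nu_m'=\nu_m$, which is independent of $X$ by (i). Thus $Pr\{p_j(B)\le\alpha\}\le\alpha$ for every $\alpha$. The levels $2^{-j-1}\delta$ sum to $\delta/2$. This proves the first statement, and the others follow from the definition of $\bar V$. ∎

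Theorem 3 rests on the following deterministic lemma. Write $\mu_m$ for the empirical distribution of the $y_i$.

**Lemma 2** *Let the design be continuous, let $G$ have an atom, and fix an $X$ for which the light-tailed law $\nu$ is primitive. Suppose that $\mu_m\to\mu$ weakly. Along a subsequence, let $B_m'\in\mathcal C$ have at least $\kappa'm$ zero columns, where $\kappa'>0$. Then along a further subsequence $Q_m(B_m')\to G'\otimes\nu'$. Here $G'$ and $\nu'$ are the translates in Theorem 1, for some $b$ with $G(\{b\})\ge\kappa'$.*

*Proof.* We first show tightness. Let $J=(-r,r]^n$. Inclusion–exclusion and $\Delta(B_m')\le c_m$ give
$$\big|Q_m(B_m')(\{0\}\times J^c)-G_m'(\{0\})\,\nu_m'(J^c)\big|\le2^{n+d}c_m.$$
When $\beta_i'=0$ we have $e_i'=y_i$. It follows that
$$\kappa'\nu_m'(J^c)\le\mu_m(J^c)+2^{n+d}c_m.$$
Thus $\nu_m'$ is tight. So is $G_m'$, because $X\beta_i'=y_i-e_i'$ and $X$ has full rank.

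Pass to a convergent subsequence. Since $c_m\to0$, the limit is a product $G'\otimes\nu'$. The portmanteau theorem gives $G'(\{0\})\ge\kappa'$, and $X\beta+e$ has law $\mu$ under this limit.

Next we claim that, for every $j$,
$$D_j(X,\nu')=0\quad\text{implies}\quad\lambda\{X':D_j(X',\nu')=0\}>0.\tag{6}$$
Otherwise $D_j(X,\nu_m')\to0$, while $D_j(X',\nu_m')$ has a positive limit for almost every $X'$. Dominated convergence then gives $p_j(B_m')\to0$, which contradicts $B_m'\in\mathcal C$.

We use (6) twice. First, $P_X\nu'=P_X\mu=P_X\nu$ belongs to some $\mathcal K_a$. By (6), $P_{X'}\nu'$ is light-tailed for a set of $X'$ of positive probability. The set
$$L=\{t\in\mathbb R^n:\ t^\top e\text{ is light-tailed under }\nu'\}$$
is a linear space. For each of these $X'$, the column space of $X'$ contains $L^\perp$. Under a continuous design, a fixed nonzero vector lies in that column space with probability zero. Hence $L=\mathbb R^n$, and $\nu'$ is light-tailed.

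Second, suppose that $\nu'$ has a flat zero for $X$. Then $\nu'\in\mathcal Z_{a,u}(X)$ for some $u$ and all large $a$. By (6) and the compactness of $\mathcal Z_{a,u}(X')$, it has a flat zero for a set of $X'$ of positive probability. This contradicts Lemma 1.

So $\nu'$ is primitive for $X$, and Theorem 1 applies. Finally, $G(\{b\})=G'(\{0\})\ge\kappa'$. ∎

**Proof of Theorem 3.** Apply Hoeffding's inequality and the Borel–Cantelli lemma to a countable convergence-determining family of bounded continuous functions. This shows that $Q_m(B)\to G\otimes\nu$, and hence $\mu_m\to\mu$, almost surely. By Lemma 1, $\nu$ is almost surely primitive for $X$. Fix an outcome with both properties.

Consider any sequence of candidates in $\mathcal C$ whose proportion of zero columns is bounded away from zero. In Lemma 2 we may take $\kappa'\ge\kappa$ with $\kappa'>0$. The assumption on the atoms of $G$ then forces $b=0$. Therefore
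$$Q_m(B_m')\to G\otimes\nu\quad\text{for every such sequence.}\tag{7}$$

If $\kappa>0$, this applies to every sequence of candidates, which proves the first assertion of (b). If the uniform assertion failed, it would fail along a sequence of matrices with $\nu_m\in\mathcal K_a$. By compactness, $\nu_m$ would converge along a subsequence to a light-tailed law. This contradicts the first assertion.

For (a), we may assume that $R^*(X)>0$. Choose a region $A$ with
$$p_0\nu(A)<q\mu(A),\qquad\mu(A)>R^*(X)-\epsilon.$$
Since $p_0\nu\le\mu$, both inequalities survive a sufficiently close approximation in $\mu$-measure. We may therefore take $A$ closed, with boundary of $\mu$-measure zero. Let $S_A=\{i:y_i\in A\}$, so that $|S_A|/m\to\mu(A)$.

Suppose that $\bar V(S_A)/m\to v>0$ along a subsequence on which $\mathcal C$ is nonempty. Let $B_m'$ attain the maximum defining $\bar V(S_A)$. Then
$$\bar V(S_A)/m=Q_m(B_m')(\{0\}\times A),$$
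and (7) applies. The portmanteau theorem gives $v\le p_0\nu(A)$.

Thus, for all large $m$ with $\mathcal C$ nonempty, $\bar V(S_A)\le q|S_A|$. It follows that
$$|\widehat S|\ge|S_A|\ge(R^*(X)-\epsilon)m.$$
Finally, $B$ has at least $\kappa m$ zero columns with probability tending to one. Theorem 2 gives $\liminf Pr(B\in\mathcal C)\ge1-\delta$, and on that event $\mathcal C$ is nonempty and $\mathrm{FDP}(\widehat S)\le q$. ∎

**Proof of Proposition 1.** Let $F^{-1}$ be the quantile function of $\ell$ under $\mu$, and put
$$H(r)=\int_0^r\{F^{-1}(v)-q\}\,dv.$$
The law $\mu$ has no atoms. Hence $H(r)$ is the minimum of $p_0\nu(A)-q\mu(A)$ over regions with $\mu(A)=r$, and $R^*=\sup\{r:H(r)<0\}$, taken to be zero if the set is empty.

The function $H$ is convex, with $H(0)=0$. If $R^*>0$, convexity makes $H$ positive beyond $R^*$. If $R^*=0$, the same holds because $\ell>q$ almost surely. So $H\ge c>0$ on $[R^*+\epsilon,1]$.

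The empirical quantile function of the $\ell(y_i)$ converges to $F^{-1}$ in $L^1$. Therefore every set with $|S|\ge(R^*+\epsilon)m$ satisfies
$$\sum_{i\in S}\{\ell(y_i)-q\}\ge m\{c-o_P(1)\}.$$
Given the data, the null indicators are independent Bernoulli variables with means $\ell(y_i)$. The number of true nulls in $S$ is thus $\sum_{i\in S}\ell(y_i)+O_P(\sqrt m)$. With probability tending to one, it exceeds $q|S|$ whenever $|S|\ge(R^*+\epsilon)m$. ∎

**Proof of Theorem 4.** Let $x_1,\dots,x_K$ be the design values, all nonzero. Choose an integer $L\ge2^K/\epsilon^2$. Choose $b_1,\dots,b_L>0$ such that
$$b_jx_k\ne\sum_{l\ne j}b_lv_l\tag{8}$$
for all $j$ and $k$, whenever each $v_l$ is a combination of $x_1,\dots,x_K$ with coefficients in $\{-1,0,1\}$. These conditions exclude only finitely many proper subspaces of vectors $(b_1,\dots,b_L)$.

For $\tau>0$, let $G_j$ put mass $3/4$ at zero and spread the rest uniformly on $[b_j,b_j+\tau]$. For a $K\times L$ binary matrix $I$, let $\nu_I$ be the law of
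$$\tau U+\sum_{k,j}I_{kj}\,x_k\,\xi_{kj}.$$
Here $U$ is uniform on the unit ball, $\xi_{kj}\sim G_j$, and all these variables are independent. The list consists of the pairs $(G_j,\nu_I)$ for which column $j$ of $I$ is zero.

In the limit $\tau=0$, (8) shows that null and non-null responses have disjoint finite supports. The supports remain disjoint for small $\tau$, which proves (a).

For (b), compare two mixtures. In the first, all effects are zero and $I$ is uniform. In the second, $(j,I)$ is uniform over the list. Given $X=x_k$, the responses in the second mixture are independent draws from $\nu_{I'}$, where $I'$ is $I$ with entry $(k,j)$ changed to one.

The likelihood ratio of $I'$ relative to the uniform distribution is $2^KM/L$, where $M$ counts the columns equal to the $k$th unit vector. Under the uniform distribution, $M$ is binomial with parameters $L$ and $2^{-K}$. The ratio therefore has variance at most $2^K/L\le\epsilon^2$. So the two laws of $(X,Y)$ are within total variation distance $\epsilon$, for every $m$.

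In the first mixture any rejection gives $\mathrm{FDP}=1$, so a valid procedure rejects something with probability at most $\delta$. In the second it does so with probability at most $\delta+\epsilon$. The same bound must hold for some pair in the list. ∎

**Proof of Theorem 5.** Fix $\gamma'\in(\gamma,1)$. Call a function Gevrey if its derivatives satisfy $|\partial^\alpha\phi|\le A^{|\alpha|+1}(\alpha!)^{1/\gamma'}$ for some $A$. We use three standard facts (Rodino 1993, Chapter 1).

- There are even, real Gevrey cutoffs equal to one on a given centered cube and supported in any larger one.
- Multiplying such a cutoff by a function that is bounded and holomorphic near its support gives a Gevrey function, with constant controlled by that bound and neighborhood.
- A compactly supported Gevrey function has Fourier transform bounded by $C_1\exp(-c\|z\|^{\gamma'})$. The positive constants depend only on $A$ and the support.

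Choose a bounded set of designs with probability at least $1-\epsilon/2$. For small enough $T$, the functions $\psi_X(t)=\log\hat G(X^\top t)$ are holomorphic and uniformly bounded on a common complex neighborhood of $[-2T,2T]^n$, for all $X$ in this set.

Multiply $\psi_X$ by an even cutoff equal to one on $[-T,T]^n$ and supported in $(-2T,2T)^n$. Expand the product in a Fourier series over the lattice $\Lambda=(\pi/2T)\mathbb Z^n$. The coefficients $c_z(X)$ are real, because $\psi_X(-t)=\overline{\psi_X(t)}$. They sum to $\psi_X(0)=0$, and they satisfy $|c_z(X)|\le C_1\exp(-c\|z\|^{\gamma'})$. Hence
$$\hat G(X^\top t)=\exp\Big\{\sum_{z\in\Lambda\setminus\{0\}}c_z(X)\big(e^{iz^\top t}-1\big)\Big\},\qquad t\in[-T,T]^n.\tag{9}$$

Let $\nu_0$ have density proportional to $|\hat\phi|^2$, where $\phi$ is a Gevrey cutoff supported in $[-T/2,T/2]^n$. Then $\hat\nu_0$ vanishes outside $[-T,T]^n$, and $\int\exp(\|e\|^\gamma)\,d\nu_0<\infty$. For nonnegative summable $\theta=(\theta_z)$, let $\nu_\theta$ be the law of $e_0+\sum_{z\ne0}zN_z$. Here $e_0\sim\nu_0$, the $N_z$ are Poisson with means $\theta_z$, and all are independent.

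Define $\Pi$ by drawing the $\theta_z$ independently and uniformly from $[0,Lw_z]$, where $w_z=\exp(-c\|z\|^{\gamma'}/2)$. Since $\|\cdot\|^\gamma$ is subadditive,
$$\int\exp(\|e\|^\gamma)\,d\nu_\theta\le\Big\{\int\exp(\|e\|^\gamma)\,d\nu_0\Big\}\exp\Big\{L\sum_zw_ze^{\|z\|^\gamma}\Big\}<\infty.$$
The bound does not depend on $\theta$.

By (9), adding an effect $X\beta$ with $\beta\sim G$ to an error from $\nu_\theta$ gives exactly the law $\nu_{\theta+c(X)}$, provided that $\theta+c(X)\ge0$. The laws of $\theta$ and $\theta+c(X)$ are within total variation distance
$$\sum_{z\ne0}\frac{|c_z(X)|}{Lw_z}\le\frac{C_1}{L}\sum_zw_z.$$
This is at most $\epsilon/2$ for large $L$. Couple $\theta+c(X)$ with a draw from $\Pi$ so that they agree except with this probability. When they agree, the two data sets have the same law for every $m$. Adding the probability of the excluded designs completes the proof. ∎
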